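# Critical Temperatures for Concrete-Relaxed Spline Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured nonparametric variational inference (SN-VI) models each group of latent variables by a mixture of tensor-product B-splines. It samples through a Concrete relaxation whose temperature $\tau$ never reaches zero. We ask which posteriors this sampler can reproduce when $\tau$ is fixed, the knots are refined and the weights are unrestricted. The answer is governed by a critical temperature. Below it, suitable weights cancel the relaxation bias completely in the limit. Above it, no choice of weights does. We prove that the critical temperature is positive for every log-concave posterior. For a group of $d\to\infty$ variables, it is asymptotic to $\sqrt{d/(2\pi)}\,2^{-d/2}$ for Gaussians and to $d\,2^{-d-1}$ in the worst log-concave case. The best total variation error for a Gaussian is $1-d^{-\tau/2}+o(1)$. Consequently, merging latent groups can turn an attainable posterior into an unattainable one. As a by-product, every log-concave density on $\mathbb R^d$ is the law of the mean of a normalized stable process.

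## 1 Introduction

Variational inference (VI) needs a family that is both expressive and differentiably sampled. Spline mixtures are expressive, and Shao, Yu and Feng (2024) used them one coordinate at a time. The SN-VI method of Shao, Gu and Yu (2026) extends them to groups of dependent variables, which it finds by successive merging. Both methods obtain gradients from the Concrete relaxation (Maddison, Mnih and Teh, 2017; Jang, Gu and Poole, 2017). Instead of selecting one basis function, they average draws from all of them with random weights.

The approximation theory of SN-VI concerns the spline mixture, which is the zero-temperature limit of this sampler. Its experiments anneal only to $\tau=0.05$, and refining the knots increases the number of draws being averaged. The relaxation is known to be biased at fixed weights. It has apparently not been asked whether other weights can undo the bias.

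That question leads to random means. Low-temperature Gibbs weights have Poisson–Dirichlet limits (Ruelle, 1987; Pitman and Yor, 1997), and the corresponding averages have been studied since Lamperti (1958); see Pitman (2018). The closest earlier work is that of Gaffi, Lijoi and Prünster (2025), who recover the base measure of a normalized stable process from the law of a real-valued mean. Dolera and Favaro (2026) give inversion formulas for the Pitman–Yor mean and variance. Our difficulty is to decide, in $d$ dimensions, when the inverse is a nonnegative measure. To our knowledge, neither a general existence theorem for log-concave laws nor a sharp threshold was previously available.

In this paper, we make four contributions.

(i) We characterize the posteriors that the relaxed sampler can reach (Theorem 3.1).

(ii) We show that every log-concave posterior is reached at a fixed positive temperature (Theorem 4.1).

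(iii) We find the critical temperature, with its leading constant, for Gaussians and for the worst log-concave posterior (Theorem 4.2).

(iv) We determine the best Gaussian error in high dimension (Theorem 4.3).

Section 2 fixes notation and Section 3 identifies the limit of the sampler. Section 4 states the main results, and Section 5 treats $\tau=0.05$. All proofs are in the Supplement.

## 2 Background

### 2.1 The Relaxed Spline Sampler

Consider one group of $d$ latent variables with posterior density $p$. Fix a spline degree. Choose a box with side lengths $\sigma_1,\dots,\sigma_d$ and $H$ equally spaced interior knots per side. The *mesh* is $h=\max_k\sigma_k/(H+1)$. Let $b_\kappa$ be the tensor-product B-splines on this box, normalized to be densities. A probability vector $\gamma$ defines the spline density $q_\gamma=\sum_\kappa\gamma_\kappa b_\kappa$.

Take independent $\omega_\kappa\sim b_\kappa$ and independent standard exponential variables $E_\kappa$. Since $-\log E_\kappa$ is Gumbel, the sampler of Shao, Gu and Yu (2026, Section 3.1) returns

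$$
Z=\frac{\sum_\kappa W_\kappa\omega_\kappa}{\sum_\kappa W_\kappa},\qquad W_\kappa=(\gamma_\kappa/E_\kappa)^{1/\tau}.
$$

Throughout, $0<\tau<1$. Define

$$
\operatorname{err}_\tau(p)=\lim_{h_0\downarrow0}\ \inf_{h\le h_0}\ \mathrm{TV}\{\operatorname{Law}(Z),p\},
$$

where the infimum runs over all boxes, knot numbers and weights. We call $p$ *reachable at* $\tau$ if $\operatorname{err}_\tau(p)=0$.

### 2.2 Normalized Stable Means

Let $T_1<T_2<\cdots$ be the arrivals of a unit-rate Poisson process. Put $w_j=T_j^{-1/\tau}$ and $S=\sum_jw_j$. For a probability measure $\mu$ with $\int|y|^\tau\,\mathrm d\mu<\infty$, let

$$
\Phi_\tau(\mu)=\operatorname{Law}\Big(S^{-1}\sum_jw_jY_j\Big),
$$

where the $Y_j\sim\mu$ are independent of each other and of the arrivals. This is the law of the mean of a normalized $\tau$-stable process with base measure $\mu$.

## 3 Posterior Approximation at a Fixed Temperature

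We use the following assumption.

*(A1)* The density $p$ is bounded and has a finite mean.

**Theorem 3.1.** *Under (A1), the following are equivalent:*

*(a) $p$ is reachable at $\tau$;*

*(b) some sequence of relaxed samplers with $h\to0$ converges weakly to $p$;*

*(c) $p=\Phi_\tau(\mu)$ for a probability measure $\mu$ with finite $\tau$-th moment.*

*The measure $\mu$ is unique, and $q_\gamma$ converges weakly to $\mu$ along every sequence in (b). If these conditions hold at $\tau$, they hold at every smaller temperature.*

We can therefore define the *critical temperature*

$$
\tau_c(p)=\sup\{\tau\in(0,1):p\text{ is reachable at }\tau\},\qquad\sup\emptyset=0 .
$$

By (c), it is invariant under all invertible affine maps, although the spline family is not.

**Remark 3.2.** If $p$ has finite variance, then $\operatorname{Cov}(\mu)=\operatorname{Cov}(p)/(1-\tau)$ by Lemma A.1. Thus the spline density and the samples cannot both converge to the posterior at a fixed temperature.

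## 4 Properties of the Critical Temperature

### 4.1 Existence and Sharp Asymptotics

The next assumption implies (A1).

*(A2)* The density $p$ is log-concave. We use its upper semicontinuous version.

Let $g_s$ be the density of $(1-s)X+sX'$ for independent $X,X'\sim p$, and set

$$
\Lambda(p)=\sup_{x:\,p(x)>0}\int_0^1\Big(\frac{g_s(x)}{p(x)}-1\Big)_+\frac{\mathrm ds}{s}.
$$

This measures how strongly averages of two posterior draws overpopulate a point.

**Theorem 4.1.** *There is an absolute constant $C$ such that, under (A2), $\Lambda(p)<\infty$ and*

$$
\tau_c(p)\ge\frac1{\Lambda(p)+Cd}.
$$

*Moreover, $\Lambda(p)\le(1+o(1))\,2^{d+1}/d$ as $d\to\infty$, uniformly over log-concave $p$.*

The lower bound is asymptotically exact in two basic cases.

**Theorem 4.2.** *As $d\to\infty$,*

$$
\tau_c\{N(m,\Sigma)\}\sim\sqrt{\frac d{2\pi}}\;2^{-d/2},
\qquad
\inf_{p\ \text{log-concave}}\tau_c(p)\sim d\,2^{-d-1}.
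$$

*The first relation holds for every nondegenerate Gaussian. The infimum is asymptotically attained by the uniform density on any centrally symmetric convex body.*

### 4.2 Error Above the Critical Temperature

Just above $\tau_c$, the error is positive but small. It becomes large on a second scale.

**Theorem 4.3.** *For nondegenerate Gaussians on $\mathbb R^d$, as $d\to\infty$,*

$$
\sup_{0<\tau\le1/2}\big|\operatorname{err}_\tau\{N(m,\Sigma)\}-(1-d^{-\tau/2})\big|\to0 .
$$

**Remark 4.4.** Exact recovery of a Gaussian requires an exponentially small temperature. An error that vanishes as $d\to\infty$ requires only $\tau\log d\to0$.

## 5 Examples

**Proposition 5.1.** *Every nondegenerate Gaussian with $d\le4$ is reachable at $\tau=0.05$.*

Sampling each coordinate with its own Concrete vector therefore reaches $N(0,I_d)$ at $\tau=0.05$ for every $d$. If the coordinates are merged into one group, the best error tends to $1$ by Theorem 4.3. Merging enlarges the family of spline densities, but the relaxed families are not nested.

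Separated modes give an obstruction even in one dimension.

**Proposition 5.2.** *Let $X\sim p$ satisfy (A1). Suppose that a linear functional of $X$ is symmetric about $0$, with variance $\sigma^2$ and a bounded continuous density $f$. If $p$ is reachable at $\tau$, then*

$$
\sqrt{1-\tau}\,\tan(\pi\tau/2)\le\pi\sigma f(0).
$$

For $\frac12N(-3,1)+\frac12N(3,1)$, the right side is below $0.045$. At $\tau=0.05$, the left side exceeds $0.076$. No posterior with this marginal is reachable at that temperature.

## 6 Discussion

The results concern what the sampler can represent. They do not show that training finds the compensating weights. The SN-VI objective evaluates $q_\gamma$ at relaxed samples, and Maddison, Mnih and Teh (2017) note that such objectives need not be lower bounds.

Our approximation guarantee is in total variation, and we have not proved convergence in Kullback–Leibler divergence. We also leave open whether $\tau_c(p)\Lambda(p)\to1$ for every sequence of log-concave densities with $d\to\infty$.

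## 7 Significance Statement

The temperature of a relaxation is usually treated as an optimization setting. For spline posteriors, it also determines which distributions can be produced. Its effect can be cancelled for small Gaussian groups, but not for large groups or well-separated modes. The temperature should therefore be chosen together with the dependence structure.

## References

Dolera, E. and Favaro, S. (2026). On the mean and variance of the Pitman–Yor process: Cifarelli–Regazzini-type identities and inversion formulas. arXiv:2608.10215.

Feigin, P. D. and Tweedie, R. L. (1989). Linear functionals and Markov chains associated with Dirichlet processes. *Math. Proc. Cambridge Philos. Soc.* 105.

Gaffi, F., Lijoi, A. and Prünster, I. (2025). Random probability measures with fixed mean distributions. *Ann. Appl. Probab.*

Jang, E., Gu, S. and Poole, B. (2017). Categorical reparameterization with Gumbel-softmax. *ICLR*.

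Lamperti, J. (1958). An occupation time theorem for a class of stochastic processes. *Trans. Amer. Math. Soc.* 88.

Maddison, C. J., Mnih, A. and Teh, Y. W. (2017). The Concrete distribution: A continuous relaxation of discrete random variables. *ICLR*.

Maddison, C. J., Tarlow, D. and Minka, T. (2014). A\* sampling. *NeurIPS*.

Pitman, J. (2018). Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25.

Ruelle, D. (1987). A mathematical reformulation of Derrida's REM and GREM. *Comm. Math. Phys.* 108.

Shao, Y., Gu, Z. and Yu, S. (2026). Structured nonparametric variational inference for dependent latent modeling. arXiv:2606.15458.

Shao, Y., Yu, S. and Feng, T. (2024). Nonparametric automatic differentiation variational inference with spline approximation. *AISTATS*.

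Vershik, A., Yor, M. and Tsilevich, N. (2001). Remarks on the Markov–Krein identity and quasi-invariance of the gamma process. *Zap. Nauchn. Sem. POMI* 283.

---

# Supplement

## A Auxiliary Lemmas and Proofs

Constants $C,C_0,C_1,\dots$ are absolute, while $C_p$ may depend on $p$. Complex powers and logarithms use the principal branch.

### A.1 Proof of Theorem 3.1

We use the Poisson description of Gumbel variables (see Maddison, Tarlow and Minka, 2014). Mark the arrivals with i.i.d. pairs $(I_j,Y_j)$, where $I_j\sim\gamma$ and $Y_j\mid I_j\sim b_{I_j}$. Then $Y_j\sim q_\gamma$. The first arrival times of the labels are independent exponentials with rates $\gamma_\kappa$. Hence

$$
Z\overset d=\frac{\sum_j\xi_jw_jY_j}{\sum_j\xi_jw_j},\qquad \xi_j=\mathbf 1\{I_j\notin\{I_1,\dots,I_{j-1}\}\}.\tag{A.1}
$$

For i.i.d. marks $a_j$ with $\operatorname{Re}a_j\ge0$ and $\mathbb E|a_1|^\tau<\infty$, Campbell's formula gives

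$$
\mathbb E\exp\Big(-t\sum_jw_ja_j\Big)=\exp\{-\Gamma(1-\tau)\,t^\tau\,\mathbb Ea_1^\tau\}.\tag{A.2}
$$

For nonnegative marks, this says that $\sum_jw_ja_j\overset d=(\mathbb Ea_1^\tau)^{1/\tau}S$.

Write $\zeta=\zeta_x=1+\mathrm i\,\theta\cdot x$ for $\theta\in\mathbb R^d$. The next lemma is essentially known (Vershik, Yor and Tsilevich, 2001; Pitman, 2018). We include the proof to cover unbounded vectors.

**Lemma A.1.** *Let $\mu$ have finite $\tau$-th moment and let $\nu$ have finite mean. Then $\nu=\Phi_\tau(\mu)$ is equivalent to each of the following identities holding for all $\theta$:*

$$
\int\zeta^\tau\,\mathrm d\mu=\exp\Big(\tau\int\log\zeta\,\mathrm d\nu\Big),\tag{A.3}
$$

$$
\int\zeta^{\tau-1}\,\mathrm d\mu=\int\zeta^{-1}\,\mathrm d\nu\int\zeta^\tau\,\mathrm d\mu.\tag{A.4}
$$

*In that case $\mu$ is unique, and $\nu$ lies in the range of $\Phi_{\tau'}$ for every $\tau'<\tau$. If $\nu$ has finite variance, then $\mu$ has the same mean and covariance $\operatorname{Cov}(\nu)/(1-\tau)$.*

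*Proof.* Let $X=S^{-1}\sum_j w_jY_j$ and $A=S\zeta_X=\sum_j w_j\zeta_{Y_j}$. Frullani's formula gives

$$
\log\zeta_X=\int_0^\infty(e^{-tS}-e^{-tA})\frac{\mathrm dt}t .
$$

The integral of the modulus is at most $C\log(2+|\theta\cdot X|)$. This has finite expectation because $|X|\le T_1^{1/\tau}\sum_j w_j|Y_j|$. Taking expectations and using (A.2) proves (A.3) for $\Phi_\tau(\mu)$.

Replace $\theta$ by $t\theta$ and use $t\partial_t\zeta=\zeta-1$. Differentiating (A.3) gives (A.4), and integrating from $t=0$ gives the converse.

For $a>0$, the function $\theta\mapsto\int\zeta^{-a}\,\mathrm d\lambda$ determines a finite signed measure $\lambda$. Indeed, it is the Fourier transform of $\lambda$ after multiplication by an independent $-G$, with $G\sim\mathrm{Gamma}(a)$. Since $\mathbb EG^{\mathrm iu}$ never vanishes, the Mellin transform recovers each one-dimensional projection of $\lambda$. Taking $a=1$ and $a=1-\tau$ shows that $\mu$ and $\nu$ determine each other.

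For $\tau'<\tau$, the formula $a^{\tau'}=c\int_0^\infty(1-e^{-ta})t^{-1-\tau'}\mathrm dt$ and (A.2) give

$$
\mathbb E\big[S^{\tau'}\zeta_X^{\tau'}\big]=\mathbb ES^{\tau'}\Big(\int\zeta^\tau\,\mathrm d\mu\Big)^{\tau'/\tau}.
$$

Thus the law of $X$ tilted by $S^{\tau'}$ has finite $\tau'$-th moment and satisfies (A.3) at $\tau'$.

Finally, if $\nu$ has finite variance, the characteristic function $\int\zeta^{\tau-1}\mathrm d\mu$ is twice differentiable by (A.3) and (A.4). So $\mu$ has finite variance. Expanding (A.3) to second order gives the moments. ∎

**Lemma A.2.** *Suppose that $\max_\kappa\gamma_\kappa\to0$ and that $q_\gamma\to\mu$ weakly, with $|y|^\tau$ uniformly integrable. Then $\operatorname{Law}(Z)\to\Phi_\tau(\mu)$ weakly. The convergence is in total variation if $\mu$ is not carried by a hyperplane. Such a sequence, with $h\to0$, exists for every $\mu$ with finite $\tau$-th moment.*

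*Proof.* Couple the marks $Y_j^n$ of the $n$th sampler with i.i.d. $Y_j\sim\mu$ so that $\mathbb E|Y_j^n-Y_j|^\tau\to0$. By (A.2), $\sum_jw_j|Y_j^n-Y_j|\to0$ in probability. Also $\Pr(\xi_j^n=0)\le j\max_\kappa\gamma_\kappa\to0$. Therefore

$$
\sum_j\xi_j^nw_j(Y_j^n,1)\longrightarrow\sum_jw_j(Y_j,1)\quad\text{in probability},
$$

which proves weak convergence.

If $\mu$ is not carried by a hyperplane, select $d+1$ indices whose $Y_j$ are affinely independent. Condition on all marks and on all other arrival times. The selected weights then have an absolutely continuous law that does not depend on $n$. Both sides of the display are affine images of these weights, and the affine maps converge in probability to an invertible one. Continuity of affine changes of variables in $L^1$ gives convergence in total variation.

For existence, first approximate $\mu$ by a bounded, compactly supported density $f$, in the transport cost $|y-y'|^\tau$. On a box containing its support, set $\gamma_\kappa=\int B_\kappa f$, where the B-splines $B_\kappa$ are scaled to sum to one. This moves mass by $O(h)$ and gives $\max_\kappa\gamma_\kappa=O(h^d)$. A diagonal sequence has the required properties. ∎

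*Proof of Theorem 3.1.* Lemma A.2 gives (c)⇒(a), and (a)⇒(b) is immediate. Assume (b). For the estimates below, replace each $\omega_\kappa$ by a fixed point $x_\kappa$ of its support. This changes $Z$ by $O(h)$.

*No mass escapes to infinity.* Choose $c_0$ with $\Pr(S>c_0)\le1/4$. For $R>0$, let

$$
F=\{\kappa:|x_\kappa|>4R\},\qquad m=\sum_{\kappa\in F}\gamma_\kappa|x_\kappa|^\tau .
$$

For $\kappa\in F$, let $D_\kappa$ be the event that $W_\kappa|x_\kappa|$ exceeds both $4R\sum_{l\ne\kappa}W_l$ and $W_l|x_l|$ for all other $l\in F$. These events are disjoint.

On $D_\kappa$, the inequality $|Z|\le R$ forces

$$
\Big|W_\kappa x_\kappa+\sum_{l\ne\kappa}W_lx_l\Big|\le\tfrac12W_\kappa|x_\kappa| .
$$

Given the other variables, this confines $E_\kappa$ to an interval whose endpoints have ratio $3^\tau$. Moreover, $D_\kappa$ has the form $\{E_\kappa<e_0\}$. The exponential density is decreasing, so $\Pr(|Z|>R\mid D_\kappa)\ge3^{-\tau}\ge1/3$.

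Define $t$ by $t^\tau=\max\{(4Rc_0)^\tau,4m\}$. By (A.1) and a union bound, with probability at least $1/2$ we have $\sum_{l\ne\kappa}W_l\le c_0$ and $W_l|x_l|\le t$ for all other $l\in F$. Independently, $W_\kappa|x_\kappa|>t$ with probability at least $\frac12\gamma_\kappa|x_\kappa|^\tau t^{-\tau}$. Summing over $\kappa$ gives

$$
\Pr(|Z|>R)\ge\tfrac1{12}\min\{m(4Rc_0)^{-\tau},\,1/4\}.
$$

The tail of $p$ is $o(R^{-\tau})$, so $\lim_{R\to\infty}\limsup_n m=0$. Hence the $q_\gamma$ are tight and $|y|^\tau$ is uniformly integrable.

*No weight stays large.* Suppose that $\gamma_\kappa\ge a>0$ along a subsequence. Then $x_\kappa$ is bounded. The variable $N=\sum_lW_l|x_l-x_\kappa|$ is independent of $W_\kappa$, and it is bounded in probability by (A.1) and (A.2). Since $|Z-x_\kappa|\le N/W_\kappa$, there is $c_1>0$ such that

$$
\Pr(|Z-x_\kappa|\le r)\ge\tfrac12\big(1-e^{-a(r/c_1)^\tau}\big)\quad\text{for all }r>0.
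$$

In the limit this contradicts boundedness of $p$, because $\tau<1\le d$.

By Lemma A.2, every subsequential limit $\mu$ of $q_\gamma$ now satisfies $p=\Phi_\tau(\mu)$. Lemma A.1 gives the remaining assertions. ∎

### A.2 Proof of Theorem 4.1

Translate a mode to the origin and write $p=Me^{-V}$, with $V$ convex and $V\ge V(0)=0$. Let $P_s\mu$ be the density of $(1-s)X+sY$ for independent $X\sim p$ and $Y\sim\mu$, extended linearly in $\mu$. Thus $P_sp=g_s=g_{1-s}$. Inequalities between densities are understood almost everywhere.

Convexity gives $V((1-\lambda)x)\le(1-\lambda)V(x)$ and $V((1-s)x+sy)\le V(x)+sV(y)$. For $0\le\lambda,s<1$, it follows that

$$
\int e^{\lambda V}p\le(1-\lambda)^{-d},\qquad P_s\delta_y\le(1-s)^{-d}e^{sV(y)}p,\qquad \mathrm{TV}(p,P_s\delta_y)\le s\{d+V(y)\}.\tag{A.5}
$$

The third bound follows from the second. Define

$$
\mathcal K\mu=p+\tau\int_0^1s^{-1-\tau}(p-P_s\mu)\,\mathrm ds .
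$$

The equation $\mu=\mathcal K\mu$ is the fixed-point equation for Dirichlet means (Feigin and Tweedie, 1989), continued to the negative concentration parameter $-\tau$. Unlike the Dirichlet operator, $\mathcal K$ need not preserve positivity.

A log-concave density has bounded variation, so $\|p-P_s\delta_y\|_1\le C_p\min\{1,s(1+|y|)\}$. Hence the integral converges in $L^1$ whenever $\mu$ has finite $\tau$-th moment, and $\int\mathcal K\mu=1$. For every $a\in(0,1]$, dropping $P_s\mu$ on $[a,1]$ gives

$$
\mathcal K\mu\le a^{-\tau}p+\tau\int_0^at^{-1-\tau}(p-P_t\mu)\,\mathrm dt.\tag{A.6}
$$

**Lemma A.3.** *For a probability measure $\mu$ with finite $\tau$-th moment,*

$$
\int\zeta^{\tau-1}\mathcal K\mu=\int\zeta^{-1}p\int\zeta^\tau\,\mathrm d\mu.\tag{A.7}
$$

*Consequently, $p=\Phi_\tau(\mu)$ if and only if $\mu=\mathcal K\mu$.*

*Proof.* Put $L_s=(1-s)\zeta_x+s\zeta_y$. Since $\partial_s(L_s/s)^\tau=-\tau\zeta_xs^{-1-\tau}L_s^{\tau-1}$,

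$$
\zeta_x^{\tau-1}+\tau\int_a^1s^{-1-\tau}(\zeta_x^{\tau-1}-L_s^{\tau-1})\,\mathrm ds=\zeta_x^{-1}\zeta_y^\tau+a^{-\tau}\zeta_x^{-1}(\zeta_x^\tau-L_a^\tau).
$$

The last term tends to zero as $a\to0$, and its modulus is at most $C|\zeta_x-\zeta_y|^\tau$. Integrating against $p\otimes\mu$ proves (A.7). The equivalence follows from (A.4) and the injectivity shown in Lemma A.1. ∎

The next estimate controls $P_s\mathcal K\mu$ for $s$ near one without assuming smoothness of $p$.

**Lemma A.4.** *For $0<t\le r\le1/4$ and $V(y)<\infty$,*

$$
P_{1-r}(p-P_t\delta_y)\le4^d\,r^{-1}\sqrt{t\{d+V(y)\}}\;p .
$$

*Proof.* Where $p(x)=0$ we have $g_r(x)=0$, and there is nothing to prove. Fix $x$ with $p(x)>0$. Set

$$
w=r+(1-r)t\le\tfrac12,\qquad \alpha=P_{t/w}\delta_x,\qquad \beta=P_{(1-r)t/w}\delta_y,
$$

$$
G(u)=(1-w)^{-d}\,p\Big(\frac{x-wu}{1-w}\Big).
$$

For independent $X,X'\sim p$, the two variables

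$$
(1-t)\{rX+(1-r)X'\}+tx\qquad\text{and}\qquad rX+(1-r)\{(1-t)X'+ty\}
$$

have the form $wU+(1-w)X'$, with $U\sim\alpha$ and $U\sim\beta$ respectively. Evaluating their densities at $x$ gives

$$
(1-t)^{-d}g_r(x)=\int\alpha G,\qquad P_{1-r}P_t\delta_y(x)=\int\beta G .
$$

By Cauchy–Schwarz, the quantity to be bounded is at most

$$
\int(\alpha-\beta)_+G\le\mathrm{TV}(\alpha,\beta)^{1/2}\Big(\int\alpha G^2\Big)^{1/2}.
$$

By (A.5), $\mathrm{TV}(\alpha,\beta)\le(t/r)\{2d+V(x)+V(y)\}$. For $U=(1-t/w)X+(t/w)x$, two applications of convexity give

$$
G(U)\le2^dp(x)\exp\Big[\frac w{1-w}\{V(U)-V(x)\}\Big]\le2^dp(x)\exp\Big[\frac r{1-r}\{V(X)-V(x)\}\Big].
$$

Since $r\le r/(1-r)\le1/3$, (A.5) yields $\int\alpha G^2\le12^dp(x)^2e^{-2rV(x)}$. Finally,

$$
\{2d+V(x)+V(y)\}e^{-2rV(x)}\le\{d+V(y)\}/r .
$$

Combining these bounds proves the lemma. ∎

*Proof of the lower bound on $\tau_c$.* Set $\delta=e^{-C_0d}$ with $C_0$ large. Assume that $\tau\le\min\{1/16,\,1/(2C_0d)\}$, so that $\delta^{-\tau}\le2$. Let $\mathcal C$ be the set of probability densities satisfying

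$$
\int e^{3V/4}\mu\le9^d,\qquad P_s\mu\le\delta^{-\tau}(1-s)^{-4\tau}g_s+p\quad(0<s<1).\tag{A.8}
$$

It contains $p$. For $\mu\in\mathcal C$, Jensen's inequality and (A.5) give

$$
\int V\mu\le3d,\qquad P_s\mu\le e^{5sd}p\quad(s\le3/4).\tag{A.9}
$$

Taking $\mu=p$ and using $g_s=g_{1-s}$ shows that $\Lambda=\Lambda(p)$ is finite. We now show that $\mathcal K$ preserves $\mathcal C$.

*Step 1: the moment bound and $s\le3/4$.* By (A.6),

$$
\mathcal K\mu\le\delta^{-\tau}p+\rho,\qquad\rho=\tau\int_0^\delta t^{-1-\tau}(p-P_t\mu)_+\,\mathrm dt .
$$

The function $(p-P_t\mu)_+$ is at most $p$ and has integral at most $4td$. Hölder's inequality and (A.5) with $\lambda=6/7$ give

$$
\int e^{3V/4}(p-P_t\mu)_+\le7^d(4td)^{1/8}.
$$

For large $C_0$, it follows that $\int e^{3V/4}\rho\le7^d(4d)^{1/8}\delta^{1/16}\le4^{-d}$. Thus

$$
\int e^{3V/4}(\mathcal K\mu)_+\le2\cdot4^d+1\le9^d .
$$

Also $P_s\rho\le p$ for $s\le3/4$, by (A.5). This proves the second inequality of (A.8) for $\mathcal K\mu$ in that range.

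*Step 2: $s=1-r>3/4$.* Use (A.6) with $a=\delta r^4$ and apply $P_s$. Lemma A.4 and (A.9) give

$$
P_s\mathcal K\mu\le(\delta r^4)^{-\tau}g_s+2\sqrt d\,4^dr^{-1}p\cdot\tau\int_0^{\delta r^4}t^{-1/2-\tau}\,\mathrm dt .
$$

The last term is at most $2\sqrt d\,4^d\delta^{1/4}p$, which is at most $p$ for large $C_0$.

*Step 3: positivity.* We bound $\int_0^1s^{-1-\tau}(P_s\mu-p)\,\mathrm ds$ by splitting at $a=1/(2d)$ and $1-a$.

- On $[0,a]$, (A.9) gives at most $Cp$.
- On $[1-a,1]$, (A.8) and $g_s=g_{1-s}\le e^{5/2}p$ give at most $Cp$.
- On $[a,1-a]$, (A.8) gives at most $\delta^{-\tau}(2d)^{5\tau}(\Lambda+\log2d)\,p$.

Therefore

$$
\mathcal K\mu\ge\big\{1-\tau e^{C_1\tau d}(\Lambda+C_1d)\big\}p .
$$

Suppose that $1/\tau\ge\Lambda+C_2d$, where $C_2=2C_1+2C_0+16$. Then our assumption on $\tau$ holds, and

$$
\tau(\Lambda+C_1d)\le1-C_1\tau d\le e^{-C_1\tau d}.
$$

Hence $\mathcal K\mu\ge0$, and so $\mathcal K\mu\in\mathcal C$.

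*Step 4: a fixed point.* All iterates $\mathcal K^np$ lie in $\mathcal C$. Since $V$ grows at least linearly, they have uniformly bounded exponential moments. Take a weak subsequential limit $\mu$ of their Cesàro averages. Averaging (A.7) shows that $\mu$ satisfies (A.4) with $\nu=p$. Thus $p=\Phi_\tau(\mu)$, and Theorem 3.1 applies. ∎

*Proof of the bound on $\Lambda$.* It suffices to consider $x$ in the interior of the support. Log-concavity and Hölder's inequality give

$$
g_s(x)=\int p(x+su)\,p(x-(1-s)u)\,\mathrm du\le p(x)\int p(x+su)^sp(x-(1-s)u)^{1-s}\,\mathrm du\le\frac{p(x)}{\{s^s(1-s)^{1-s}\}^d}.
$$

The last expression is at most $2^de^{-2d(s-1/2)^2}p(x)$. Put $\eta=d^{-1/3}$. Using (A.9) for $s\le1/d$, we see that $|s-1/2|>\eta$ contributes $o(2^d/d)$ to $\Lambda$. It remains to show

$$
\int_{|s-1/2|\le\eta}g_s(x)\,\mathrm ds\le(1+o(1))\frac{2^d}d\,p(x).
$$

Use polar coordinates for $u$, and put $a=s|u|$ and $b=(1-s)|u|$. The claim follows by integrating over directions once we prove

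$$
\iint_\Omega(a+b)^{d-2}f(a)f(-b)\,\mathrm da\,\mathrm db\le(1+o(1))\frac{2^{d-1}}d\int_{\mathbb R}|a|^{d-1}f(a)\,\mathrm da.\tag{A.10}
$$

Here $\Omega=\{a,b>0:|a-b|\le2\eta(a+b)\}$, and $f$ is any log-concave function that is positive near $0$ with $f(0)=1$.

After a reflection, $-\log f$ has a subgradient $\lambda\ge0$ at $0$. For $a,b\ge0$, write $f(a)=e^{-\lambda a}\phi(a)$ and $f(-b)=e^{\lambda b}\psi(b)$. The functions $\phi,\psi$ are nonincreasing with values in $[0,1]$, so

$$
\phi(a)\psi(b)\le\int_0^1\mathbf 1\{\phi(a)>t\}\mathbf 1\{\psi(b)>t\}\,\mathrm dt .
$$

It therefore suffices to treat $\phi=\mathbf 1_{[0,A]}$ and $\psi=\mathbf 1_{[0,B]}$. Decreasing $A$ or $B$ without changing the left side of (A.10), we may assume that $(A,B)\in\Omega$. Rescale so that $A+B=2$. The integral on the right of (A.10) is at least

$$
\frac Fd+\frac G{d+2\lambda},\qquad F=A^de^{-\lambda A},\quad G=B^de^{\lambda B}.
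$$

Suppose first that $\lambda\le100\eta d$. The bound $(a+b)^{d-2}\le2^{d-2}e^{-(d-2)(A-a+B-b)/2}$ shows that the left side of (A.10) is at most $(1+o(1))2^dd^{-2}e^{\lambda(B-A)}$. Since $A^AB^B\ge1$,

$$
e^{\lambda(B-A)}\le F^{A/2}G^{B/2}\le(\tfrac12+\eta)(F+G),
$$

and (A.10) follows.

If $\lambda>100\eta d$, the left side is at most $2^de^{4\eta\lambda}$, while $G\ge e^{\lambda/2-4\eta d}$ for large $d$. The ratio of the left side to $2^dG/(d+2\lambda)$ is then at most $(d+2\lambda)e^{-\lambda/4}=o(1/d)$. This proves (A.10). ∎

### A.3 Proof of Theorem 4.2

By affine invariance, let $p$ be either $N(0,I_d)$ or uniform on a convex body symmetric about $0$. In both cases, $g_s/p$ is maximized at $0$. Its value there is, respectively,

$$
\{s^2+(1-s)^2\}^{-d/2}\qquad\text{and}\qquad\max(s,1-s)^{-d}.
$$

Laplace's method gives $\Lambda\sim2^{d/2}\sqrt{2\pi/d}$ and $\Lambda\sim2^{d+1}/d$. The interval $J=[0.45,0.55]$ supplies a fraction $1-o(1)$ of each integral.

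In view of Theorem 4.1, it remains to exclude reachability at $\tau=(1+\varepsilon)/\Lambda$ for fixed $\varepsilon>0$ and large $d$. Suppose that $p=\Phi_\tau(\mu)$. Then $\mu=\mathcal K\mu$, so $\mu$ has a density.

We have $\int V\mu\le d$. For the Gaussian, this follows from Lemma A.1. For the uniform density, it holds because $\mathcal K\mu\le0$ outside the body. By (A.5),

$$
\int(p-\mu)_+\le\tau\int_0^1s^{-1-\tau}\,\mathrm{TV}(p,P_s\mu)\,\mathrm ds\le4\tau d.\tag{A.11}
$$

Each $P_s\mu$ with $0<s<1$ is continuous. For $x$ near $0$ and all $x'$, we have $p(x)-p(x')\le C_p|x-x'|$. Since $\mu$ has finite mean, $p(x)-P_s\mu(x)\le C_ps$ near $0$. The reverse Fatou lemma therefore extends the almost-everywhere inequality $\mathcal K\mu\ge0$ to the point $0$.

For $s\le1/2$, symmetry and convexity give $P_s\mu(0)\ge M\int e^{-2sV}\mu$. Thus $1-P_s\mu(0)/M\le2sd$ for all $s$. Using this outside $J$, we obtain

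$$
0\le\frac{\mathcal K\mu(0)}M\le1+C\tau d-\tau\int_J\frac{P_s\mu(0)}{M}\frac{\mathrm ds}s.\tag{A.12}
$$

Write $P_s\mu(0)=g_s(0)\int\pi_s\mu$, where

$$
\pi_s(y)=\frac{p(-sy/(1-s))}{(1-s)^dg_s(0)},\qquad\int\pi_sp=1.
$$

In the Gaussian case, $\int\pi_s^2p=\{v(2-v)\}^{-d/2}$ with $v=(1-s)^2/\{s^2+(1-s)^2\}$. In the uniform case, $\int\pi_s^2p=\max\{1,s/(1-s)\}^d$. Both are at most $(5/4)^d$ on $J$. Cauchy–Schwarz and (A.11) give

$$
\int\pi_s\mu\ge1-\int\pi_s(p-\mu)_+\ge1-\{4\tau d\,(5/4)^d\}^{1/2}=1-o(1),
$$

because $5/4<\sqrt2$. The right side of (A.12) is therefore at most $-\varepsilon+o(1)$, a contradiction. ∎

### A.4 Proof of Theorem 4.3

Apply an affine map so that $p=N(0,I_d)$. The proof does not use the orientation of the spline grid. All $o(1)$ terms are uniform in $\tau\le1/2$. Put

$$
L=\log d,\qquad U=T_1/T_2,\qquad R=\sum_{j\ge2}w_j/w_2 .
$$

The variable $U$ is uniform and independent of $(T_j)_{j\ge2}$. Also $R\le\sum_{j\ge2}(T_2/T_j)^2$ is bounded in probability. For fixed $c>0$ and $k\in\mathbb R$,

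$$
\Pr(U^{1/\tau}\le cL^kd^{-1/2})=d^{-\tau/2}+o(1).\tag{A.13}
$$

*Upper bound.* By Lemma A.2, $\operatorname{err}_\tau(p)\le\mathrm{TV}\{\Phi_\tau(p),p\}$. The law $\Phi_\tau(p)$ is a mixture of $N(0,QI_d)$, where $Q=\sum_jw_j^2/S^2$. We have

$$
0\le1-Q\le2(1-w_1/S)\le2RU^{1/\tau}.
$$

By (A.13), this is at most $2d^{-1/2}/L$ with probability at least $d^{-\tau/2}-o(1)$. For such $Q$, Pinsker's inequality gives $\mathrm{TV}\{N(0,QI_d),p\}=o(1)$. The upper bound follows.

*Lower bound.* Take any sampler with sufficiently small mesh. Replacing each $\omega_\kappa$ by a fixed point $x_\kappa$ of its support gives $\bar Z$ with $|Z-\bar Z|\le1$. Represent $\bar Z$ by (A.1) with $Y_j=x_{I_j}$.

Apply the same construction to the arrivals $j\ge2$ alone. Call the resulting mean $Y'$ and its total weight $S'$. Then $Y'$ is independent of $Y_1$. If $w^*$ is the weight of the second occurrence of the label $I_1$, then

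$$
\bar Z=Y_1+e\,(Y'-Y_1),\qquad e=\frac{S'}{w_1+S'-w^*}\ge\tfrac12U^{1/\tau}.
$$

Define the shells $\mathcal S_k=\{z:\big||z|^2-d\big|\le kL\sqrt d\}$ and the test set

$$
\mathcal A=\big\{z\in\mathcal S_1:\ \Pr(|z\cdot Y'|>L|Y'|)\le1/L\big\}.
$$

Chebyshev's and Markov's inequalities give $\int_{\mathcal A}p\ge1-2/L^2-1/L$. We bound $\Pr(Z\in\mathcal A)$ by discarding two events.

First, condition on everything except $U$. The set $\{t:Y_1+t(Y'-Y_1)\in\mathcal S_2\}$ has at most four boundary points. Since $0\le S'-w^*\le Rw_1$, requiring a given boundary point to lie in $[(1-1/L)e,e]$ confines $w_1$ to an interval with endpoint ratio at most $1+2(1+R)/L$. The same then holds for $U$. Thus, outside an event of probability $o(1)$, no boundary point lies in this range.

Suppose now that $Z\in\mathcal A$, so that $\bar Z\in\mathcal S_2$. Put $\Delta=Y_1-\bar Z$. The segment from $\bar Z$ to $\bar Z+\Delta/L$ lies in $\mathcal S_2$. The squared norm along it is a quadratic varying by at most $4L\sqrt d$. Hence

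$$
|\Delta|^2\le D^2,\qquad|\bar Z\cdot\Delta|\le D^2,\qquad D^2=CL^3\sqrt d .
$$

In particular, $Y_1$ lies within $D+1$ of $\mathcal A$, and $|Y_1|\sim\sqrt d$.

Second, discard the event that $Y_1$ lies within $D+1$ of $\mathcal A$ and $|Y_1\cdot Y'|>2D|Y'|$. By independence and the definition of $\mathcal A$, its probability is at most $1/L$. On what remains, $\Delta=e(Y_1-Y')$ gives

$$
e|Y_1|^2=Y_1\cdot\Delta+e\,Y_1\cdot Y'\le2D^2+2D(D+e|Y_1|).
$$

Therefore $e\le CL^3d^{-1/2}$. By (A.13), $\Pr(Z\in\mathcal A)\le d^{-\tau/2}+o(1)$, which proves the lower bound. ∎

### A.5 Proofs for Section 5

*Proof of Proposition 5.1.* Linear maps commute with $\Phi_\tau$, so it suffices to take $p=N(0,I_4)$. Consider even probability densities satisfying

$$
\mu(x)\le(1.13+0.007|x|^2)\,p(x).
$$

This class contains $p$. Its members satisfy $\int|x|^2\mu\le5$ and $\int e^{V/2}\mu\le4.75$. For $s\le0.1$, Jensen's inequality and (A.5) give

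$$
1-1.18\,s|x|^2\le P_s\mu(x)/p(x)\le1+11s .
$$

At $\tau=0.05$, we have $10^\tau<1.123$ and $\tau\int_0^{0.1}s^{-\tau}\mathrm ds<0.00591$. Thus (A.6) with $a=0.1$ shows that $\mathcal K\mu$ obeys the same upper bound as $\mu$.

For independent $X,X'\sim p$, Gaussian conditioning gives

$$
\frac{g_s(x)}{p(x)}\le4e^{-|x|^2\min(s,1-s)},\qquad\mathbb E\big[|X'|^2\mid(1-s)X+sX'=x\big]\le4+4s^2|x|^2 .
$$

Consequently,

$$
P_s\mu(x)/p(x)-1\le3.64+0.112\,s^2|x|^2e^{-|x|^2\min(s,1-s)} .
$$

Using this for $s\ge0.1$, and the earlier bound for $s\le0.1$, we obtain

$$
\mathcal K\mu/p\ge1-11(0.00591)-3.64(0.123)-2(0.05)(0.112)>0 .
$$

The class is therefore invariant under $\mathcal K$, and Step 4 of Section A.2 applies. ∎

*Proof of Proposition 5.2.* After projection, $f=\Phi_\tau(\mu)$ on the line. By Lemma A.1, $m^2=\int y^2\,\mathrm d\mu=\sigma^2/(1-\tau)$. Symmetry makes $\int(1+\mathrm itx)^{-1}f(x)\,\mathrm dx$ real, and $t$ times this integral tends to $\pi f(0)$ as $t\to\infty$.

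Take real parts in (A.4) with $\theta=t$, multiply by $t^{1-\tau}$, and let $t\to\infty$. Fatou's lemma on the left and dominated convergence on the right give

$$
\sin\frac{\pi\tau}2\int|y|^{\tau-1}\,\mathrm d\mu\le\pi f(0)\cos\frac{\pi\tau}2\int|y|^\tau\,\mathrm d\mu .
$$

By Jensen's inequality, the first integral is at least $m^{\tau-1}$ and the second is at most $m^\tau$. Hence $\tan(\pi\tau/2)\le\pi mf(0)$, as claimed. ∎
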